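\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\Stwo}{\mathbb{S}^2}
\newcommand{\m}{\mathbf{m}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ii}{\mathrm{i}}

\title{Converse aliasing theorems for random fields over spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known aliasing theorems for spherical random fields give necessary conditions for one harmonic coefficient to be an alias of another. We prove converses. First, for any fixed finite sampling of $\Sd$, we identify the aliases of degree at most $L$ of a given coefficient, up to $O(L^{d-\delta})$ exceptions, with an explicit $\delta>0$ that depends on the sampling. For the Gauss--Gegenbauer grid it follows that almost every candidate is a true alias, unless the given harmonic vanishes at all nodes. For this grid on $\Stwo$ the exceptions number $O(L)$. Next, on $\Stwo$ with $Q$ Gaussian latitudes and $2M\ge 2Q$ longitudes, we determine the aliases of $a_{\ell,m}$ with no exceptions when $Q$ is odd and $\ell-m$ is even, and when $Q\equiv2,3\pmod 4$ and $m$ is odd. Finally, in every dimension, we determine exactly which positive frequencies alias one another in the angular power spectrum, for Gaussian grids with $Q$ nodes in each polar angle, $4\nmid Q$, and $2M\ge2Q$ longitudes.
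\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Overview}
Let $T=\sum_\nu a_\nu Y_\nu$ be the harmonic expansion of a random field on $\Sd$, $d\ge2$, where $\nu=(\ell,\m)=(m_0,m_1,\dots,m_{d-1})$. If $T$ is observed at nodes $x_1,\dots,x_N$ carrying weights $w_1,\dots,w_N$, one computes, in place of $a_\nu$,
\begin{equation}\label{eq:tau}
\tilde a_\nu=\sum_{i=1}^Nw_iT(x_i)\overline{Y_\nu(x_i)}=\sum_{\nu'}\tau(\nu;\nu')a_{\nu'},
\qquad
\tau(\nu;\nu')=\sum_{i=1}^Nw_iY_{\nu'}(x_i)\overline{Y_\nu(x_i)}.
\end{equation}
For $\nu'\ne\nu$, the coefficient $a_{\nu'}$ is an \emph{alias} of $a_\nu$ if $\tau(\nu;\nu')\neq0$. The problem is to find the aliases.

Li and North \cite{LN97} studied it for the Gaussian grid on $\Stwo$. Durastanti and Patschkowski \cite[Theorem 2]{DP19} treated the spherical uniform sampling of $\Sd$, which has $Q_{j-1}$ Gauss--Gegenbauer nodes in the $j$-th polar angle and $2M$ equispaced longitudes. Their argument shows that every alias obeys two rules (see also Section \ref{sec:ex}):
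\begin{itemize}
\item[(R1)] $m_j'\equiv m_j\pmod2$ for $0\le j\le d-2$, and $m'_{d-1}\equiv m_{d-1}\pmod{2M}$;
\item[(R2)] for $1\le j\le d-1$, if $m_j'=m_j$ and $m_{j-1}+m'_{j-1}<2Q_{j-1}$, then $m'_{j-1}=m_{j-1}$.
\end{itemize}
For the indices that survive, $\tau$ is a product of oscillating sums over zeros of Gegenbauer polynomials, and the argument does not decide whether these sums vanish. The method has since been applied to spin fields \cite{Dur24} and to needlets \cite{DM26}. Durastanti and Mari \cite{DM26} bound whole blocks of the needlet aliasing matrix from below. At the level of single coefficients they speak of potential aliases, and point out that further cancellations can occur. We know of no earlier converse to (R1)--(R2) beyond special cases, such as the first degree at which a Gauss rule is inexact.

We prove three kinds of converse.

First, we allow arbitrary nodes and weights, with no separability or exactness assumed. The vanishing of $\tau(\nu;\nu')$ is then decided by finitely many trigonometric sums, for all but $O(L^{d-\delta})$ of the roughly $2L^d/d!$ indices with $\ell'\le L$. Here $\delta>0$ depends on the sampling (Theorem \ref{thm:general}). Suppose that the sampling is uniform and that $Y_\nu$ is not zero at every node. Then almost every index obeying (R1) is an alias, and the number of aliases with $\ell'\le L$ is asymptotic to $L^d/(2^{d-1}d!M)$. For $d=2$ the error is $O(L)$ (Theorem \ref{thm:uniform}).

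Second, we remove the exceptional set altogether for two families on $\Stwo$. Let $M\ge Q=Q_0$. Assume that $Q$ is odd and $\ell-m$ is even, or that $Q\equiv2,3\pmod4$ and $m$ is odd. Then $a_{\ell',m'}$, with $(\ell',m')\ne(\ell,m)$, is an alias of $a_{\ell,m}$ \emph{if and only if} (R1) holds and $\ell+\ell'\ge2Q$ (Theorem \ref{thm:exact}).

Third, in every dimension we find exactly the aliases of the angular power spectrum, when $Q_0=\dots=Q_{d-2}=Q\le M$ and $4\nmid Q$. Frequency zero is left out if $Q$ is even (Theorem \ref{thm:power}).

The proofs draw on ideas from number theory. B\'ezivin \cite{Bez89} and Methfessel \cite{Met00} described, under certain hypotheses and up to a set of density zero, the zeros of a single sequence satisfying a recurrence with polynomial coefficients. We need a bound that is uniform over a family of recurrences. We obtain it by showing that clustered zeros force a polynomial to vanish, a device familiar from congruences with factorials \cite{GLS04}. The $2$-adic study of Legendre polynomials appears in Wahab \cite{Wah52}. Mangoubi and Weller Weiser \cite{MW17} used dyadic expansions, going back to Holt and Ille, to study common zeros of $P_2$ and associated Legendre functions. We apply an expansion of this kind to the error of the whole quadrature rule. The $2$-adic interpolation in the proof of Theorem \ref{thm:uniform} is the method of Skolem, Mahler and Lech \cite{Lec53}.

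\subsection{Some applications and further research}
Among the directions proposed in \cite{DP19} is the study of equiangular schemes and of schemes based on Voronoi cells. Theorem \ref{thm:general} covers every scheme in which the coefficients are computed as in \eqref{eq:tau}. It also limits what the choice of a design can achieve: if $Y_\nu$ is nonzero at one node away from the coordinate singularities, the aliases of $a_\nu$ have positive density (Corollary \ref{cor:density}).

Theorems \ref{thm:general} and \ref{thm:uniform} concern a fixed sampling as $L\to\infty$, and we do not claim that our value of $\delta$ is optimal. Theorems \ref{thm:exact} and \ref{thm:power} are not asymptotic. We do not obtain an exact list of aliases for the remaining coefficients on $\Stwo$, in particular when $4\mid Q$, or for individual coefficients when $d\ge3$.

\subsection{Organization of the paper}
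Section \ref{sec:prel} fixes the notation. Section \ref{sec:samp} describes the samplings and states three lemmas. The results on harmonic coefficients are in Section \ref{sec:main}, and the result on the power spectrum is in Section \ref{sec:power}. Examples follow in Section \ref{sec:ex}, and the proofs in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prel}
The standard facts on orthogonal polynomials and Gauss quadrature used below can be found in \cite{Sze75}.

\subsection{Harmonic analysis on the sphere}
For $\mu>0$, let $p_k(t;\mu)$ be the monic Gegenbauer polynomial of degree $k$, orthogonal for the weight $(1-t^2)^{\mu-1/2}$ on $[-1,1]$. It has the parity of $k$, and for $k\ge1$
\begin{equation}\label{eq:rec}
p_{k+1}=tp_k-\beta(k,\mu)p_{k-1},\qquad \beta(k,\mu)=\frac{k(k+2\mu-1)}{4(k+\mu)(k+\mu-1)}>0 .
\end{equation}
Hence $p_k$ and $p_{k+1}$ have no common zero, and $p_k(0;\mu)\ne0$ for even $k$.

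Let $(\vartheta^{(1)},\dots,\vartheta^{(d-1)},\varphi)$ be the polar coordinates on $\Sd$, and put $t_j=\cos\vartheta^{(j)}$ and $\lambda_j=(d-j)/2$. The harmonics are indexed by the integer vectors $\nu$ with $\ell=m_0\ge\dots\ge m_{d-2}\ge|m_{d-1}|$. For $1\le j\le d-1$ set $k_j=m_{j-1}-|m_j|$, and let $\epsilon_j\in\{0,1\}$ be the parity of $k_j$. Then
\begin{equation}\label{eq:Y}
Y_\nu=c_\nu e^{\ii m_{d-1}\varphi}\prod_{j=1}^{d-1}\phi_{\nu,j}(t_j),\qquad
\phi_{\nu,j}(t)=(1-t^2)^{|m_j|/2}\,p_{k_j}(t;|m_j|+\lambda_j),
\end{equation}
where $c_\nu>0$ normalizes $Y_\nu$ in $L^2(\Sd)$. Primed symbols refer to $\nu'$.

A point is \emph{regular} if $|t_j|<1$ for all $j$. If $m_{d-1}\ne0$, then $Y_\nu$ vanishes at all other points. A \emph{ring} is a circle of regular points on which $t_1,\dots,t_{d-1}$ are constant.

\subsection{Spherical random fields}
If $T$ is centered, isotropic and mean-square continuous, its coefficients are uncorrelated, and $\operatorname{Var}(a_{\ell,\m})=C_\ell$ is the angular power spectrum. The series in \eqref{eq:tau} then converges in mean square. The function $\tau$ depends only on the sampling, so the law of $T$ plays no role before Section \ref{sec:power}.

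\section{Sampling schemes and auxiliary results}\label{sec:samp}

\subsection{General and uniform samplings}
Any Jacobian factor is included in the weights.

\begin{condition}[Finite sampling]\label{cond:gen}
The nodes $x_1,\dots,x_N$ are distinct, at least one of them is regular, and the weights are nonzero complex numbers. We put
\[
R=\max_{1\le j\le d-1}\#\{\pm t_j(x_i):x_i\text{ regular}\}.
\]
\end{condition}
Without a regular node, every alias has $m'_{d-1}=0$, and there are only $O(L^{d-1})$ such indices with $\ell'\le L$.

\begin{condition}[Spherical uniform sampling]\label{cond:uni}
The sampling is the product of the $Q_{j-1}$-point Gauss rules $G_j$ for the weights $(1-t_j^2)^{\lambda_j-1/2}$, $1\le j\le d-1$, and of the rule with nodes $\varphi=n\pi/M$, $0\le n<2M$, and weights $\pi/M$.
\end{condition}
This is the sampling of \cite{DP19}. All its nodes are regular, and $R=\max(Q_0,\dots,Q_{d-2})$. By \eqref{eq:Y},
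\begin{equation}\label{eq:fact}
\tau(\nu;\nu')=2\pi c_\nu c_{\nu'}\,\mathbf 1\{m'_{d-1}\equiv m_{d-1}\ (\mathrm{mod}\ 2M)\}\prod_{j=1}^{d-1}G_j(\phi_{\nu,j}\phi_{\nu',j}).
\end{equation}
Rule (R1) follows from this formula and the symmetry of $G_j$. Rule (R2) follows from orthogonality, because $G_j$ is exact in degrees below $2Q_{j-1}$.

\subsection{Zeros of Gegenbauer sums}
In the first lemma it is essential that the bounds $Z_r$ do not depend on the coefficients $c_t$.

\begin{lemma}\label{lem:count}
Let $\lambda>0$, let $\T\subset[0,1)$ be finite and nonempty, and let $R=\#(\T\cup-\T)$. For every integer $L\ge1$ there are numbers $Z_0,\dots,Z_L\ge0$ with
\[
\sum_{r=0}^LZ_r\le8R(L+1)^{2-1/(R+1)}
\]
and the following property. Let $0\le r\le L$, $\epsilon\in\{0,1\}$ and $0\neq c\in\mathbb C^{\T}$, where $c_0=0$ if $\epsilon=1$ and $0\in\T$. Then
\[
\sum_{t\in\T}c_t\,p_k(t;r+\lambda)=0
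\]
for at most $Z_r$ integers $k\in[0,L]$ of parity $\epsilon$.
\end{lemma}

\subsection{The Gauss--Legendre rule and the prime 2}\label{sub:two}
Let $v$ be the $2$-adic valuation, with $v(2)=1$ and $v(0)=\infty$. Put $u=t^2-1$. The polynomial $p_{2\kappa+\epsilon}(t;r+\frac12)$ is proportional to $t^\epsilon{}_2F_1(-\kappa,\kappa+r+\epsilon+\frac12;r+1;-u)$. Reading this sum from its highest term gives
\begin{equation}\label{eq:B}
p_{2\kappa+\epsilon}(t;r+\tfrac12)=t^\epsilon u^\kappa B_{\kappa,r,\epsilon}(2/u),\qquad
B_{\kappa,r,\epsilon}(X)=\sum_{j\ge0}\binom\kappa j\binom{\kappa+r}j\frac{j!\,X^j}{\prod_{i=1}^j(2n+1-2i)},
\end{equation}
where $n=2\kappa+r+\epsilon$. All the denominators are odd.

Let $I(f)=\frac12\int_{-1}^1f(t)\,dt$, and let $G$ be the $Q$-point Gauss rule for $I$. Write $Q=2q+\sigma$ with $\sigma\in\{0,1\}$, and set
\[
h_Q=I\bigl(p_Q(\cdot\,;\tfrac12)^2\bigr)=\prod_{i=1}^Q\frac{i^2}{4i^2-1},\qquad
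D_Q(X)=\sum_{j\ge0}\binom{q+j}j^2\frac{j!\,(-X)^j}{\prod_{i=1}^j(2Q+1+2i)}.
\]
The next lemma expresses the quadrature error without the nodes. As usual, $[X^s]$ extracts a coefficient of a power series.

\begin{lemma}\label{lem:error}
Let $\kappa,\kappa',r,r'\ge0$ be integers with $r\equiv r'\pmod2$, and let $\epsilon\in\{0,1\}$. Suppose that
\begin{equation}\label{eq:f}
f(t)=u^{(r+r')/2}\,p_{2\kappa+\epsilon}(t;r+\tfrac12)\,p_{2\kappa'+\epsilon}(t;r'+\tfrac12)
\end{equation}
has degree $2(Q+s)$ with $s\ge0$. Then
\[
I(f)-G(f)=2^sh_Q\,[X^s]\Bigl((1+X/2)^{\epsilon-\sigma}\,U(X)\Bigr),\qquad
U=\frac{B_{\kappa,r,\epsilon}\,B_{\kappa',r',\epsilon}\,D_Q}{B_{q,0,\sigma}} .
\]
\end{lemma}

For a finite extension $K$ of $\mathbb Q_2$, let $K\langle\xi,\eta\rangle$ be the ring of power series over $K$ whose coefficients tend to $0$. It is complete for the Gauss valuation, which is the least valuation of a coefficient.

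\begin{lemma}\label{lem:near}
Let $0\ne\Phi\in K\langle\xi,\eta\rangle$ and $c>0$. As $L\to\infty$, the number of integer points of $[0,L]^2$ with $v(\Phi(\xi,\eta))\ge c\sqrt L$ is $O(L)$.
\end{lemma}

\section{Identification of the aliases}\label{sec:main}
Let $A_\nu(L)$ be the number of aliases of $a_\nu$ with $\ell'\le L$.

\subsection{Arbitrary samplings}
For $\alpha\in[0,1)^{d-1}$, let $O_\alpha$ be the set of nodes with $|t_j|=\alpha_j$ for all $j$. These are the nodes on one ring and on its mirror images. For $\epsilon'\in\{0,1\}^{d-1}$ and $n\in\mathbb Z$, define
\[
S_\alpha(\epsilon',n)=\sum_{x_i\in O_\alpha}w_i\overline{Y_\nu(x_i)}\,e^{\ii n\varphi(x_i)}\prod_{j=1}^{d-1}\bigl(\sgn t_j(x_i)\bigr)^{\epsilon'_j},
\]
with $\sgn0=0$ and $0^0=1$. Call $\nu'$ \emph{admissible} if $S_\alpha(\epsilon',m'_{d-1})\ne0$ for some $\alpha$, where $\epsilon'$ is the parity vector of $\nu'$.

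\begin{theorem}\label{thm:general}
Assume Condition \ref{cond:gen} and fix $\nu$. If $\nu'$ is not admissible and $m'_{d-1}\neq0$, then $\tau(\nu;\nu')=0$. Moreover, for every integer $L\ge1$, the equivalence
\[
\tau(\nu;\nu')\ne0\iff\nu'\text{ is admissible}
\]
fails for at most $2^{d+3}dR\,(L+1)^{d-1/(R+1)}$ indices $\nu'$ with $\ell'\le L$.
\end{theorem}

The bound is uniform in $\nu$, in the weights and, for given $R$, in the positions of the nodes.

\begin{corollary}\label{cor:density}
Under Condition \ref{cond:gen}, for every $\nu$ there is a rational number $\rho_\nu$ such that
\[
A_\nu(L)=\rho_\nu\frac{2L^d}{d!}+O\bigl(L^{d-1/(R+1)}\bigr).
\]
If $Y_\nu$ is nonzero on a ring containing exactly $P\geq1$ nodes, then $\rho_\nu\ge1/(2^{d-1}P)$.
\end{corollary}

Here and below, implied constants may depend on the sampling and on $\nu$.

\subsection{Spherical uniform designs}

\begin{theorem}\label{thm:uniform}
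Assume Condition \ref{cond:uni}, and suppose that $Y_\nu$ does not vanish at every node. Put
\[
\delta=1\quad\text{if }d=2,\qquad \delta=\frac1{1+\max(Q_0,\dots,Q_{d-2})}\quad\text{if }d\ge3.
\]
Among the indices $\nu'$ with $\ell'\le L$ that satisfy {\rm(R1)}, all but $O(L^{d-\delta})$ are aliases of $a_\nu$. In particular,
\begin{equation}\label{eq:count}
A_\nu(L)=\frac{L^d}{2^{d-1}d!\,M}+O(L^{d-\delta}).
\end{equation}
\end{theorem}

\begin{remark}
The hypothesis on $Y_\nu$ is necessary, since otherwise $\tilde a_\nu=0$. It holds whenever $\ell<\min_jQ_j$, because then $k_j<Q_{j-1}$ for all $j$. By \eqref{eq:count}, the uniform sampling attains the lower bound of Corollary \ref{cor:density}, with $P=2M$. For $d=2$ the error in \eqref{eq:count} cannot be $o(L)$, since $A_\nu(L+1)=A_\nu(L)$ when $L\equiv\ell\pmod2$.
\end{remark}

\subsection{Exact results in dimension two}

\begin{theorem}\label{thm:exact}
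Let $d=2$ and assume Condition \ref{cond:uni} with $M\ge Q=Q_0$. Suppose that
\begin{itemize}
\item[\rm(a)] $Q$ is odd and $\ell-m$ is even, or
\item[\rm(b)] $Q\equiv2$ or $3\pmod4$ and $m$ is odd.
\end{itemize}
For $(\ell',m')\ne(\ell,m)$, the coefficient $a_{\ell',m'}$ is an alias of $a_{\ell,m}$ if and only if
\[
\ell'\equiv\ell\pmod2,\qquad m'\equiv m\pmod{2M},\qquad \ell+\ell'\ge2Q.
\]
\end{theorem}

For $Q\equiv3\pmod4$, this covers every coefficient except those with $\ell$ odd and $m$ even.

\section{Aliases of the angular power spectrum}\label{sec:power}
Let $T$ be as in Section \ref{sec:prel}, and let $\Xi_d(\ell)$ be the number of harmonics of degree $\ell$. The aliased spectrum is
\[
\tilde C_\ell=\frac1{\Xi_d(\ell)}\sum_{\m}\operatorname{Var}(\tilde a_{\ell,\m})=\sum_{\ell'\ge0}\Lambda_\ell(\ell')C_{\ell'},\qquad
\Lambda_\ell(\ell')=\frac1{\Xi_d(\ell)}\sum_{\m,\m'}|\tau(\ell,\m;\ell',\m')|^2;
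\]
compare \cite[Theorem 3]{DP19}. We determine which terms are present.

\begin{theorem}\label{thm:power}
Let $d\ge2$ and assume Condition \ref{cond:uni} with $Q_0=\dots=Q_{d-2}=Q\le M$. Let $\ell\ne\ell'$. Suppose that $Q$ is odd, or that $Q\equiv2\pmod4$ and $\ell,\ell'\ge1$. Then $\Lambda_\ell(\ell')>0$ if and only if $\ell+\ell'$ is even and at least $2Q$.
\end{theorem}

\section{Examples}\label{sec:ex}

\emph{Infinitely many exceptions on $\mathbb S^3$.} Assume Condition \ref{cond:uni} with $d=3$ and $Q_0=Q\geq2$. The nodes of $G_1$ are $\cos\theta_i$ with $\theta_i=i\pi/(Q+1)$. For even $n$,
\[
\tau(0,0,0;n,0,0)=\frac2{Q+1}\sum_{i=1}^Q\sin\theta_i\sin(n+1)\theta_i=
\begin{cases}
1,&n\equiv0\pmod{2Q+2},\\
-1,&n\equiv-2\pmod{2Q+2},\\
0,&\text{otherwise.}
\end{cases}
\]
So infinitely many indices obey (R1) and (R2) without being aliases, and Theorem \ref{thm:uniform} needs an exceptional set.

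The example also shows that $a_{2Q,0,0}$ is an alias of $a_{0,0,0}$. The index set displayed in the arXiv version of \cite[Theorem 2]{DP19} omits it, because it applies the orthogonality cancellation even when $m'_{j-1}=m_{j-1}$. For this reason we stated the necessary conditions in the form (R1)--(R2), which is what the proof there establishes.

\emph{Exceptions on $\Stwo$.} The harmonic $Y_{Q,0}$ vanishes at every node of the Gaussian grid, so $a_{Q,0}$ is not an alias of $a_{Q+2,0}$. For $Q=2$, the same happens to $Y_{5,2}$, since $p_3(t;\frac52)=t(t^2-\frac13)$. Thus $a_{5,2}$ is not an alias of $a_{3,2}$. Hence hypotheses (a) and (b) cannot simply be dropped from Theorem \ref{thm:exact}.

\emph{A nonseparable grid.} The equal-weight HEALPix grid \cite{Gor05} is invariant under reflection in the equator and under a quarter turn about the axis. Its northernmost ring carries four nodes. For $\nu=(0,0)$, the symmetries force an admissible index to have $\ell'$ even and $4\mid m'$. The northernmost ring and its mirror image make all these indices admissible. Hence $\rho_{(0,0)}=1/8$ at every resolution, against $1/(4M)$ for the Gaussian grid.

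\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:general}]
At most $(L+1)^{d-1}$ indices with $\ell'\le L$ have $m'_{d-1}=0$. For all other indices, only regular nodes contribute to $\tau$. Since $\phi_{\nu',j}(t)=(\sgn t)^{\epsilon'_j}\phi_{\nu',j}(|t|)$, we then have
\[
\tau(\nu;\nu')=c_{\nu'}\sum_{\alpha\in\T_1\times\dots\times\T_{d-1}}S_\alpha(\epsilon',m'_{d-1})\prod_{j=1}^{d-1}\phi_{\nu',j}(\alpha_j),
\]
where $\T_j=\{|t_j(x_i)|:x_i\text{ regular}\}$. This proves the first assertion.

It remains to count the admissible $\nu'$ for which this sum vanishes. Put $F_{d-1}(\alpha)=S_\alpha(\epsilon',m'_{d-1})$ and, for $j=d-1,\dots,1$,
\[
F_{j-1}(\alpha_1,\dots,\alpha_{j-1})=\sum_{t\in\T_j}\phi_{\nu',j}(t)\,F_j(\alpha_1,\dots,\alpha_{j-1},t).
\]
The function $F_j$ depends on $\nu'$ only through $\epsilon'$ and $m'_j,\dots,m'_{d-1}$. For the indices being counted, $F_{d-1}\not\equiv0$ and $F_0=0$. So there is a $j$ with $F_j\not\equiv0$ and $F_{j-1}\equiv0$.

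Fix $j$, $\epsilon'$ and $m'_j,\dots,m'_{d-1}$ with $F_j\not\equiv0$, and let $r=|m'_j|$. Choose $\alpha_1,\dots,\alpha_{j-1}$ so that the vector
\[
c_t=(1-t^2)^{r/2}F_j(\alpha_1,\dots,\alpha_{j-1},t),\qquad t\in\T_j,
\]
is nonzero. If $\epsilon'_j=1$, then $S_\alpha=0$ whenever $\alpha_j=0$, so $c_0=0$. The identity $F_{j-1}\equiv0$ implies $\sum_tc_tp_{k'_j}(t;r+\lambda_j)=0$. By Lemma \ref{lem:count}, this leaves at most $Z_r$ values of $k'_j$, and hence of $m'_{j-1}$.

For each $r$, the sign of $m'_{d-1}$ and the $d-2$ coordinates other than $m'_{j-1},m'_j$ can be chosen in at most $2(L+1)^{d-2}$ ways. Summing over $r$, $\epsilon'$ and $j$ gives at most
\[
(d-1)2^{d-1}\cdot2(L+1)^{d-2}\cdot8R(L+1)^{2-1/(R+1)}
\]
indices. Adding $(L+1)^{d-1}$ keeps the total within the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:density}]
The Skolem--Mahler--Lech theorem \cite{Lec53} states that the zeros of a complex linear recurrence sequence with constant coefficients form an eventually periodic set. Apply it to the finitely many sequences $n\mapsto S_\alpha(\epsilon',\pm n)$. We get a modulus $J$ such that, for large $|m'_{d-1}|$, admissibility depends only on $\epsilon'$, the sign of $m'_{d-1}$ and its residue modulo $J$. These data define $2^dJ$ classes.

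The indices with $\ell'\le L$ correspond to the integer points with $k'_j\ge0$ and $\sum_jk'_j+|m'_{d-1}|\le L$. Each class contains $L^d/(2^{d-1}Jd!)+O(L^{d-1})$ of them, and $O(L^{d-1})$ of them have $|m'_{d-1}|$ below any fixed bound. Theorem \ref{thm:general} now gives the asymptotic formula, with $\rho_\nu$ the proportion of admissible classes.

For the lower bound, consider $g(n)=\sum w_i\overline{Y_\nu(x_i)}e^{\ii n\varphi(x_i)}$, summed over the $P$ nodes of the ring. By the Vandermonde determinant, $g$ does not vanish at $P$ consecutive integers. Let $O_\alpha$ contain these nodes, and restrict $\epsilon'$ to vectors supported on $\{j:\alpha_j\neq0\}$. Then $\epsilon'\mapsto S_\alpha(\epsilon',n)$ is the Fourier transform, on the group of sign changes of those coordinates, of the corresponding sums over the mirror images of the ring. So it is not identically zero if $g(n)\ne0$. Hence $\rho_\nu\ge2^{1-d}/P$.
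\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
\emph{Part 1: all dimensions.} The weights are constant on each nonempty $O_\alpha$. Thus $S_\alpha(\epsilon',n)$ is a positive multiple of
\[
\mathbf 1\{n\equiv m_{d-1}\ (\mathrm{mod}\ 2M)\}\prod_{j=1}^{d-1}\Bigl(\phi_{\nu,j}(\alpha_j)\sum_{t\in\{\pm\alpha_j\}}(\sgn t)^{\epsilon_j+\epsilon'_j}\Bigr).
\]
If $\alpha_j=0$ and $\phi_{\nu,j}(0)\ne0$, then $\epsilon_j=0$. So, whether or not $\alpha_j=0$, the $j$-th factor is nonzero exactly when $\phi_{\nu,j}(\alpha_j)\ne0$ and $\epsilon'_j=\epsilon_j$. By hypothesis, some nonempty $O_\alpha$ has $\phi_{\nu,j}(\alpha_j)\ne0$ for all $j$. Admissibility is therefore equivalent to (R1). There are $L^d/(2^{d-1}d!M)+O(L^{d-1})$ such indices with $\ell'\le L$, and Theorem \ref{thm:general} settles the case $d\ge3$.

\emph{Part 2: $d=2$.} Let $\epsilon$ be the parity of $\ell-m$. For $\nu'$ satisfying (R1), write $r=|m'|$ and $\ell'=2\kappa+\epsilon+r$. For a node $t\ge0$ of $G$, let $y_t=\sqrt{1-t^2}$, and let $c_t$ be $\phi_{\nu,1}(t)$ times the total weight of $\{t,-t\}$. Let $\T$ be the nonempty set of those $t$ with $c_t\ne0$. If $\epsilon=1$, then $0\notin\T$. By \eqref{eq:fact} and \eqref{eq:B}, $\tau(\nu;\nu')$ is a nonzero multiple of
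\[
F(\kappa,r)=(-1)^\kappa\sum_{t\in\T}c_ty_t^r\,p_{2\kappa+\epsilon}(t;r+\tfrac12)
=\sum_{t\in\T}c_tt^\epsilon y_t^{2\kappa+r}B_{\kappa,r,\epsilon}(-2/y_t^2).
\]
It suffices to show that $F$ has $O(L)$ zeros with $0\le\kappa,r\le L$.

The numbers $t,y_t,c_t$ are algebraic. Embed the field they generate in a finite extension $K$ of $\mathbb Q_2$. The Legendre polynomial has the expansion
\[
P_Q(t)=\sum_{j=0}^Q\binom{Q+j}{2j}\binom{2j}j\Bigl(\frac{t-1}2\Bigr)^j,
\]
and $\binom{2j}j$ is even for $j\ge1$. So $P_Q(t)$ is a unit whenever $v(t-1)\ge1$. Applying this to the zeros $t$ and $-t$ gives
\begin{equation}\label{eq:small}
v(y_t^2)=v(1-t)+v(1+t)<2 .
\end{equation}

Let $\T_*\subset\T$ be the set where $v(y_t)$ is least, and fix $y_*=y_t$ for one $t\in\T_*$. Choose a positive integer $J$, with $e=v(J)$, so divisible that
\[
v\bigl((y_t/y_*)^J-1\bigr)>1\quad(t\in\T_*),\qquad 2^{1-e}<2-v(y_t^2)\quad(t\in\T).
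\]
This is possible by \eqref{eq:small} and because $y_t/y_*$ is a unit for $t\in\T_*$. Fix one of the $J^2$ classes $\kappa=\kappa_0+J\xi$, $r=r_0+J\eta$, where $0\le\kappa_0,r_0<J$.

We claim that on this class the series \eqref{eq:B} for $B_{\kappa,r,\epsilon}(-2/y_t^2)$ converges in $K\langle\xi,\eta\rangle$. The polynomial $\binom{\kappa_0+J\xi}j$ has Gauss valuation
\[
\sum_{i=0}^{j-1}\min\{v(\kappa_0-i),e\}-v(j!)\ \ge\ \sum_{a=1}^e\lfloor j/2^a\rfloor-\sum_{a\ge1}\lfloor j/2^a\rfloor\ \ge\ -j2^{-e},
\]
and the same bound holds for $\binom{\kappa+r}j$. Each factor $2n+1-2i$ is congruent to $1$ modulo $2\mathbb Z[\xi,\eta]$, so it is invertible, with Gauss valuation $0$. Finally, $v(j!)\ge j-\log_2(j+1)$. The $j$-th term thus has Gauss valuation at least
\[
j\bigl(2-v(y_t^2)-2^{1-e}\bigr)-\log_2(j+1),
\]
which tends to infinity. This proves the claim. In particular, the numbers $B_{\kappa,r,\epsilon}(-2/y_t^2)$ are $2$-adically bounded.

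For $t\in\T_*$, the power $(y_t/y_*)^{J(2\xi+\eta)}=\exp\bigl((2\xi+\eta)\log((y_t/y_*)^J)\bigr)$ also lies in $K\langle\xi,\eta\rangle$. Hence so does
\[
\Phi(\xi,\eta)=\sum_{t\in\T_*}c_tt^\epsilon(y_t/y_*)^{2\kappa+r}B_{\kappa,r,\epsilon}(-2/y_t^2).
\]
If $\Phi$ were zero, then $\sum_{t\in\T_*}c_ty_t^rp_{2\kappa+\epsilon}(t;r+\frac12)$ would vanish on the whole class. That is a positive proportion of all pairs $(\kappa,r)$, contrary to Lemma \ref{lem:count}. So $\Phi\ne0$.

If $F(\kappa,r)=0$, then $-\Phi(\xi,\eta)$ equals the corresponding sum over $\T\setminus\T_*$, where $v(y_t/y_*)>0$. Therefore $v(\Phi(\xi,\eta))\ge c(2\kappa+r)-C$ for constants $c,C>0$. There are $O(L)$ pairs with $2\kappa+r\le\sqrt L$. For large $L$, the other zeros satisfy $v(\Phi(\xi,\eta))\ge\frac c2\sqrt L$, so they number $O(L)$ by Lemma \ref{lem:near}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
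The two congruences are (R1), so we may assume them. If $\ell+\ell'<2Q$, then $|m-m'|<2M$. Hence $m=m'$, and $\tau=0$ by (R2).

Now let $\ell+\ell'=2(Q+s)$ with $s\ge0$. Write $r=|m|$, $r'=|m'|$, $\ell=2\kappa+\epsilon+r$ and $\ell'=2\kappa'+\epsilon+r'$. By \eqref{eq:fact}, $\tau$ is a nonzero multiple of $G(f)$, with $f$ as in \eqref{eq:f}. Put $E=I(f)-G(f)$. We show that $v(E)<v(I(f))$, which implies $G(f)\ne0$.

\emph{Part 1: the valuation of $E$.} The four series defining $U$ in Lemma \ref{lem:error} have $2$-integral coefficients and constant term $1$. So the same is true of $U=\sum_iU_iX^i$.

In case (a) we have $(\epsilon,\sigma)=(0,1)$, and
\[
E/h_Q=\sum_{i=0}^s(-1)^{s-i}2^iU_i
\]
is a $2$-adic unit.

In case (b), the integers $q,r,r'$ are odd. Since $j!$ is even for $j\ge2$, we have, modulo $2$,
\[
B_{\kappa,r,\epsilon}\equiv1+\kappa(\kappa+r)X\equiv1,\qquad B_{\kappa',r',\epsilon}\equiv1,\qquad D_Q\equiv1+(q+1)^2X\equiv1,\qquad B_{q,0,\sigma}\equiv1+X.
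\]
Thus $U\equiv(1+X)^{-1}$, and every $U_i$ is a unit. If $\epsilon=\sigma$, then $E/h_Q=2^sU_s$. If $(\epsilon,\sigma)=(1,0)$, then $E/h_Q=2^sU_s+2^{s-1}U_{s-1}$, with $U_{-1}=0$. The remaining possibility $(\epsilon,\sigma)=(0,1)$ falls under (a). Altogether,
\begin{equation}\label{eq:vE}
v(E)-v(h_Q)=
\begin{cases}
0,&(\epsilon,\sigma)=(0,1),\\
s,&\epsilon=\sigma,\\
\max(s-1,0),&(\epsilon,\sigma)=(1,0).
\end{cases}
\end{equation}
In particular, $E\ne0$.

\emph{Part 2: the valuation of $I(f)$.} If $m=m'$, then $\ell\ne\ell'$ and $I(f)=0$, so we are done. Otherwise $r+r'\ge|m-m'|\ge2M\ge2Q$. By \eqref{eq:B},
\[
f=\sum_{i=0}^{\kappa+\kappa'}b_i\,2^i\,t^{2\epsilon}u^{Q+s-\epsilon-i},\qquad v(b_i)\ge0 .
\]
Every exponent of $u$ here is at least $(r+r')/2\ge Q$. In particular, $s\ge\epsilon$. The beta integral gives
\[
I(t^{2\epsilon}u^a)=\frac{(-2)^aa!}{(2a+2\epsilon+1)!!},
\]
which has valuation $a+v(a!)$. Hence $v(I(f))\ge Q+s-\epsilon+v(Q!)$.

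Let $\omega\geq1$ be the number of ones in the binary expansion of $Q$. Then $Q=v(Q!)+\omega$ and $v(h_Q)=2v(Q!)$, so
\[
v(I(f))-v(h_Q)\ge s-\epsilon+\omega .
\]
If $\epsilon=0$, the right side is at least $s+1$. If $\epsilon=\sigma=1$, then $Q\equiv3\pmod4$, so $\omega\ge2$ and the right side is again at least $s+1$. If $(\epsilon,\sigma)=(1,0)$, it is at least $s$, and $s\ge1$. In each case it exceeds the value in \eqref{eq:vE}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Suppose that $\tau(\ell,\m;\ell',\m')\ne0$. By (R1), $\ell+\ell'$ is even. If $\ell+\ell'<2Q$, then (R1) and $M\ge Q$ give $m'_{d-1}=m_{d-1}$. Applying (R2) for $j=d-1,\dots,1$ then gives $\ell'=\ell$, a contradiction.

Conversely, let $\ell+\ell'\ge2Q$ be even. If $Q$ is odd, let $m\in\{0,1\}$ have the parity of $\ell$. If $Q\equiv2\pmod4$, let $m=1$. In both cases $m\le\min(\ell,\ell')$. Take $\nu=(\ell,\dots,\ell,m)$ and $\nu'=(\ell',\dots,\ell',m)$. For $j\le d-2$, the $j$-th factor in \eqref{eq:fact} is $G_j\bigl((1-t^2)^{(\ell+\ell')/2}\bigr)>0$. The last factor is the one attached to $(\ell,m)$ and $(\ell',m)$ on $\Stwo$, and it is nonzero by Theorem \ref{thm:exact}. Hence $\Lambda_\ell(\ell')>0$.
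\end{proof}

\subsection{Proofs of the auxiliary results}

\begin{proof}[Proof of Lemma \ref{lem:count}]
\emph{Part 1: a determinant.} Let $f_h(t)$ and $g_h(t)$ be the solutions of
\[
y_{h+1}=ty_h-\beta(k+h,\mu)y_{h-1},\qquad h\ge1,
\]
with $(f_0,f_1)=(1,0)$ and $(g_0,g_1)=(0,1)$. They are rational functions of $(k,\mu)$. By \eqref{eq:rec}, $p_{k+h}=f_hp_k+g_hp_{k+1}$. Also $g_h(0)=0$ for even $h$.

Let $V_h$ be the row vector with entries $f_h(t),g_h(t)$ for each positive $t\in\T$, followed by $f_h(0)$ if $0\in\T$. It has length $R$. For even $h$,
\[
\sum_{t\in\T}c_tp_{k+h}(t;\mu)=V_h\mathbf y,
\]
where the column $\mathbf y$ has entries $c_tp_k(t;\mu),c_tp_{k+1}(t;\mu)$, followed by $c_0p_k(0;\mu)$ if $0\in\T$. If $k$ has parity $\epsilon$, then $\mathbf y\ne0$, by the hypothesis on $c$ and the facts stated after \eqref{eq:rec}.

A \emph{pattern} is a sequence $0=h_1<\dots<h_R$ of multiples of $4$. Let $\Delta(k,\mu)$ be the determinant with rows $V_{h_1},\dots,V_{h_R}$. If $k$ has parity $\epsilon$ and the sum vanishes in all the degrees $k+h_i$, then $\Delta(k,\mu)=0$. Note that $\Delta$ does not involve $c$.

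\emph{Part 2: $\Delta$ is not identically zero.} Let $k\to\infty$ along $\mu=\gamma k$, with $\gamma>0$ fixed. For each $h$,
\[
\beta(k+h,\gamma k)\longrightarrow b=\frac{1+2\gamma}{4(1+\gamma)^2}.
\]
Choose $\gamma$ so large that $4b<t^2$ for every positive $t\in\T$. For such $t$, the limits of $f_h(t)$ and $g_h(t)$ form a basis of the solutions of $y_{h+1}=ty_h-by_{h-1}$. Another basis is $z_\pm(t)^h$, where $z_\pm(t)=\frac12\bigl(t\pm\sqrt{t^2-4b}\bigr)$. Moreover, $f_h(0)\to(\sqrt b)^h$ when $4\mid h$.

The numbers $z_\pm(t)$ and $\sqrt b$ are positive. They are pairwise distinct, because $z_+(t)\neq z_-(t)$ and $z+b/z$ takes the value $t>2\sqrt b$ at $z_\pm(t)$. So $\Delta$ tends to a nonzero multiple of $\det(z_j^{h_i})$, with distinct positive $z_1,\dots,z_R$. This determinant is nonzero: by Descartes' rule of signs, a nonzero real polynomial with at most $R$ terms has fewer than $R$ positive roots.

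\emph{Part 3: counting.} Put $\delta=1/(R+1)$ and $H=\lfloor L^\delta\rfloor\ge L^\delta/2$. There are at most $H^{R-1}$ patterns with $h_R<H$. For these, the entries of $V_{h_i}$ are polynomials in $\beta(k+1,\mu),\dots,\beta(k+H,\mu)$, of degree at most one in each. Multiplying an entry by
\[
W=\prod_{i=1}^H(k+i+\mu)(k+i+\mu-1)
\]
gives a polynomial in $(k,\mu)$ of total degree at most $2H$. Thus $W^R\Delta$ is a nonzero polynomial of total degree at most $2RH$. By the Schwartz--Zippel bound, it vanishes at no more than $2RH(L+1)$ of the points $(k,r+\lambda)$ with $k,r\in\{0,\dots,L\}$.

Call $k$ \emph{bad} for $r$ if $\Delta(k,r+\lambda)=0$ for one of these patterns, and let $n_r$ be the number of bad $k\in[0,L]$. Then $\sum_rn_r\le2RH^R(L+1)$.

Split $\{0,\dots,L\}$ into at most $L/H+1$ blocks of at most $H$ consecutive integers. In each block, the integers of parity $\epsilon$ lie in two classes modulo $4$. Within one block and one class, every zero of the sum except the last $R-1$ is bad, by Part 1. We may therefore take $Z_r=n_r+2R(L/H+1)$. Finally,
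\[
\sum_{r=0}^LZ_r\le2R(L+1)\bigl(H^R+L/H+1\bigr)\le8R(L+1)L^{1-\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:error}]
Let $\Pi=p_Q(\cdot\,;\frac12)$, and let $g$ be the quotient of $f$ on division by $\Pi$. The rule $G$ annihilates $\Pi g$ and integrates the remainder exactly. Hence $I(f)-G(f)=I(\Pi g)$.

We first compute the moments $I(\Pi t^\sigma u^a)$. They vanish for $0\le a<q$, and the moment for $a=q$ is $h_Q$. Substitute $y=1-t^2$. By Rodrigues' formula for Jacobi polynomials, $\Pi t^\sigma(1-y)^{-1/2}$ is a constant multiple of $\frac{d^q}{dy^q}\bigl[y^q(1-y)^{q+\sigma-1/2}\bigr]$. After $q$ integrations by parts, $I(\Pi t^\sigma u^{q+j})$ equals, up to a factor independent of $j$,
\[
(-1)^j\frac{(q+j)!}{j!}\int_0^1y^{q+j}(1-y)^{q+\sigma-1/2}\,dy
=(-1)^j\frac{((q+j)!)^2\,\Gamma(q+\sigma+\frac12)}{j!\,\Gamma(Q+j+\frac32)} .
\]
Comparing with $j=0$ gives
\begin{equation}\label{eq:mom}
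I(\Pi t^\sigma u^{q+j})=2^jh_Q\,[X^j]D_Q,\qquad j\ge0.
\end{equation}

Now put $X=2/u$, so that $t^2=u(1+X/2)$. By \eqref{eq:B}, for large $t$,
\[
\frac f\Pi=t^\sigma u^{q+s}\sum_{i\ge0}\gamma_iX^i,\qquad\text{where}\quad
\sum_{i\ge0}\gamma_iX^i=(1+X/2)^{\epsilon-\sigma}\,\frac{B_{\kappa,r,\epsilon}B_{\kappa',r',\epsilon}}{B_{q,0,\sigma}} .
\]
The terms with $i>q+s$ contribute $O(1/t)$ as $t\to\infty$. Therefore $g=\sum_{i=0}^{q+s}2^i\gamma_it^\sigma u^{q+s-i}$. The terms with $i>s$ are orthogonal to $\Pi$, and \eqref{eq:mom} gives
\[
I(\Pi g)=2^sh_Q\sum_{i=0}^s\gamma_i\,[X^{s-i}]D_Q ,
\]
which is the stated formula.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:near}]
By compactness, it is enough to count in some neighborhood of each point of $\mathbb Z_2^2$. Let $n<\infty$ be the order of vanishing of $\Phi$ at the point. If $n=0$, then $v(\Phi)$ is bounded nearby, and there is nothing to count for large $L$.

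If $n\ge1$, choose an integer $b$ such that the lowest homogeneous part of the Taylor series does not vanish at $(1,b)$. Use the coordinates $\xi$ and $\zeta=\eta-b\xi$. On the line through the point with $\zeta$ constant, $\Phi$ vanishes to order exactly $n$. By the Weierstrass preparation theorem \cite[Section 2.3]{Igu00}, on a small neighborhood $\Phi$ is the product of a function of constant finite valuation and a monic polynomial of degree $n$ in $\xi$, whose coefficients are functions of $\zeta$.

On the integer points of $[0,L]^2$, $\zeta$ takes $O(L)$ values. Fix one of them. If $v(\Phi)\ge c\sqrt L$ and $L$ is large, then one of the $n$ roots $\theta\in\overline K$ of the polynomial satisfies $v(\xi-\theta)>\log_2L$. Two distinct integers in $[0,L]$ cannot both satisfy this for the same $\theta$, since their difference has valuation at most $\log_2L$. So each value of $\zeta$ accounts for at most $n$ points.
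\end{proof}

\end{document}
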